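# A Short Proof for Online Submodular Maximization via Adaptive Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ONLINEADAPTIVE algorithm of Yang and Zheng maximizes a monotone submodular function online, with replacement, under a cardinality constraint $k$. Its acceptance threshold weights the stored marginal gains exponentially, with a base that grows as the solution fills. We give a short, self-contained proof of its competitive ratio for every $k$ and every value of its tuning parameter. We read the threshold as an average of $k$ elementary swap tests, one for each rank, and take the same average of the sums of the $i$ largest gains. A one-line exchange inequality and a telescoping sum then give the ratio. The proof never estimates how the threshold changes, and it treats full and partly filled solutions alike.

## 1 Introduction

Submodular functions model diminishing returns in selection tasks such as summarizing a data stream. Write $\Delta_f(e|X)=f(X\cup\{e\})-f(X)$. A function $f:2^V\to\mathbb R_+$ is monotone and submodular if $\Delta_f(e|X)\ge\Delta_f(e|Y)\ge0$ whenever $X\subseteq Y$ and $e\notin Y$.

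In the online problem with replacement, distinct elements $v_1,v_2,\dots$ arrive in turn. Starting from $S_0=\varnothing$, an algorithm chooses sets $S_t\subseteq S_{t-1}\cup\{v_t\}$ of size at most $k$. It is *$c$-competitive* if $f(S_t)\ge c f(O)$ for every $t$ and every $O\subseteq\{v_1,\dots,v_t\}$ with $|O|\le k$.

The main theorem of [Yang and Zheng, 2024] states that ONLINEADAPTIVE with parameter $r\ge1$ is $1/\rho_{k,r}$-competitive, where

$$\rho_{k,r}=1+kr\eta+\frac{1+kr\eta}{(1+r\eta)^k-1}$$

and $\eta>0$ solves $(1+\eta)^{k+1}=(k+1)\eta+2$. Their analysis follows the threshold from one step to the next. It locates the new element in the sorted solution, bounds the resulting change in the threshold, argues that the threshold never falls, and treats the filling of the solution separately.

**Our contributions.** We prove the same theorem, for the same algorithm and with the same constant, without any of these steps. We use an average $P_t$ of prefix sums of the stored gains. The acceptance test shows directly that $P_t$ pays for all elements accepted so far. A telescoping identity shows that $P_t$ plus $k$ thresholds is at most $\rho_{k,r}$ times the total stored gain. The argument also bypasses two steps of the published proof that fail as written (Section 6).

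## 2 Related Work

Swap algorithms with ratio $1/4$ appear in [Chakrabarti and Kale, 2015; Chekuri *et al.*, 2015; Buchbinder *et al.*, 2019]. From this line of work we take the reduction to recorded marginal gains (Lemma 1) and the idea of charging an accepted element to the improvement it brings. Chan *et al.* [2018] obtained the ratios $0.2959$ and, in the limit, $0.3178$, by storing every accepted element. Our Lemma 3(b) is the analogue of Lemma 3.3 in the arXiv version of their paper. Ene and Nguyen [2022] reached the same limit with $O(k)$ memory.

Exponentially weighted thresholds come from the work of Feldman *et al.* [2009] on ad assignment. Their analysis rests on a bound for the increase of the threshold after an insertion; see also [Dvořák and Henzinger, 2016, Lemma 3]. Devanur *et al.* [2016] analyze free disposal by decomposing over weight levels, whereas we decompose over ranks.

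The closest earlier analysis is that of Spaeh *et al.* [2023]. With a single part, their algorithm is ONLINEADAPTIVE with a fixed base, and they obtain the same expression for the ratio. They compare a primal and a dual potential, again through a bound on the change of the threshold (their Lemma A.4). Their result does not cover a growing base. For a fixed base, our Lemmas 3(a) and 4 together give the familiar primal–dual invariant. What we add is its expression through prefix sums, which removes the need for a threshold-change lemma and shows that raising the base can only help the potential.

## 3 Preliminaries

**Definition 1.** *The gain of $v_t$ is $m(v_t)=\Delta_f(v_t|S_{t-1})\ge0$, and $m(X)=\sum_{e\in X}m(e)$. The set of elements accepted by time $t$ is $A_t=S_0\cup\dots\cup S_t$.*

Submodularity enters only through the following standard fact.

**Lemma 1.** *For every $O\subseteq\{v_1,\dots,v_t\}$,*

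$$f(S_t)\ge f(\varnothing)+m(S_t)\qquad\text{and}\qquad f(O)\le f(\varnothing)+m(A_t\cup O).$$

*Proof.* Build each of $S_t$ and $A_t\cup O$ in order of arrival. In $S_t$, the predecessors of an element $v_s$ form a subset of $S_{s-1}$, so $v_s$ adds at least $m(v_s)$ to $f$. In $A_t\cup O$ they form a superset of $S_{s-1}$, so $v_s$ adds at most $m(v_s)$. Finally, $f(O)\le f(A_t\cup O)$. □

**Definition 2.** *For $\alpha>0$, $q=1+\alpha$ and a sequence $z(1),\dots,z(k)$, let*

$$E_\alpha[z]=\frac{\alpha}{q^k-1}\sum_{i=1}^k q^{i-1}z(i),\qquad g(\alpha)=\frac{(1+k\alpha)\,q^k}{q^k-1}.$$

Thus $E_\alpha$ is the average with probabilities $p_i$ proportional to $q^{i-1}$, and $\rho_{k,r}=g(r\eta)$. The next lemma accounts for the growth of the base.

**Lemma 2.** *(a) If $z$ is non-decreasing, then $E_\alpha[z]$ is non-decreasing in $\alpha$. (b) The function $g$ decreases on $(0,\eta]$ and increases on $[\eta,\infty)$.*

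*Proof.* Differentiation gives

$$q\,\frac{d}{d\alpha}E_\alpha[z]=\sum_{i<j}p_ip_j\,(j-i)\bigl(z(j)-z(i)\bigr)\ge0,$$

$$g'(\alpha)=\frac{kq^{k-1}}{(q^k-1)^2}\,\bigl(q^{k+1}-(k+1)\alpha-2\bigr).$$

The last factor is strictly increasing for $\alpha>0$ and vanishes at $\eta$. □

## 4 The ONLINEADAPTIVE Algorithm

**The algorithm.** List the gains of the elements of $S_t$ as $m_t(1)\ge\dots\ge m_t(k)$, padding with zeros if $|S_t|<k$. Yang and Zheng use the parameters

$$\alpha_t=\eta\, r^{(|S_t|/k)^\zeta},\qquad \beta_t=\frac{1+k\alpha_t}{(1+\alpha_t)^k-1},\qquad \theta_t=\frac{\beta_t}{k}\sum_{i=1}^k(1+\alpha_t)^{i-1}m_t(i),$$

where $\zeta=\log_2\log_{1.2}k$. In their notation, the threshold $\theta_t$ is $\beta_t\tau_t/k$. We have $\zeta>0$ for $k\ge2$. For $k=1$, where $\zeta$ is undefined, we set $\alpha_t=r\eta$.

> **Algorithm 1: ONLINEADAPTIVE** [Yang and Zheng, 2024]
>
> Start with $S_0=\varnothing$. When $v_t$ arrives:
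>
> 1. If $m(v_t)<\theta_{t-1}$, reject it and keep $S_t=S_{t-1}$.
> 2. Otherwise form $S_t$ by adding $v_t$ to $S_{t-1}$, first removing an element of least gain if $|S_{t-1}|=k$.

Since $|S_t|$ never decreases,

$$\eta\le\alpha_0\le\alpha_1\le\dots\le r\eta. \tag{1}$$

**Replacement condition.** By Definition 2, $\theta_t=\bigl(1+\frac1{k\alpha_t}\bigr)E_{\alpha_t}[m_t]$. Write $x=m(v_t)$ and $\alpha=\alpha_{t-1}$. The acceptance test $x\ge\theta_{t-1}$ then rearranges to

$$x\le(1+k\alpha)\,E_\alpha[\,x-m_{t-1}\,]. \tag{2}$$

Here $x-m_{t-1}(i)$ is the profit from swapping $v_t$ for the element of rank $i$. So an element is accepted exactly when its gain is at most $1+k\alpha$ times its average swap profit.

## 5 Theoretical Analysis

The swap profit at rank $i$ shows up in the sum of the $i$ largest gains. We therefore define

$$M_t(i)=m_t(1)+\dots+m_t(i),\qquad P_t=(1+k\alpha_t)\,E_{\alpha_t}[M_t],$$

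with $M_t(0)=0$. Note that $M_t(k)=m(S_t)$ and $P_0=0$. A rejection changes none of these quantities. An acceptance can be paid for in two ways.

**Lemma 3.** *If $v_t$ is accepted, then*

$$(a)\ \ m(v_t)\le P_t-P_{t-1},\qquad (b)\ \ m(v_t)\le\rho_{k,r}\bigl(m(S_t)-m(S_{t-1})\bigr).$$

*Proof.* Let $x=m(v_t)$ and $\alpha=\alpha_{t-1}$. The list $m_t$ arises from $m_{t-1}$ by replacing its last entry, possibly a padding zero, with $x$ and sorting. For each $1\le i\le k$, it thus contains $x$ together with the first $i-1$ old entries. Hence $M_t(i)\ge x+M_{t-1}(i-1)$, that is,

$$x-m_{t-1}(i)\le M_t(i)-M_{t-1}(i).$$

Substituting in (2) gives $x\le(1+k\alpha)E_\alpha[M_t]-P_{t-1}$. The sequence $M_t$ is non-negative and non-decreasing, so by Lemma 2(a) we may raise $\alpha$ to $\alpha_t$. This proves (a).

Every swap profit in (2) is at most $x-m_{t-1}(k)=m(S_t)-m(S_{t-1})$. Hence $0\le x\le(1+k\alpha)\bigl(m(S_t)-m(S_{t-1})\bigr)$. Since $1+k\alpha\le1+kr\eta\le\rho_{k,r}$, this proves (b). □

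The exponential weights make the potential and the threshold telescope together.

**Lemma 4.** *For every $t$, $\ P_t+k\theta_t=g(\alpha_t)\,m(S_t)\le\rho_{k,r}\,m(S_t)$.*

*Proof.* Let $q=1+\alpha_t$. Since $m_t(i)=M_t(i)-M_t(i-1)$,

$$\begin{aligned}
P_t+k\theta_t&=\beta_t\sum_{i=1}^k q^{i-1}\bigl(\alpha_tM_t(i)+m_t(i)\bigr)\\
&=\beta_t\sum_{i=1}^k\bigl(q^iM_t(i)-q^{i-1}M_t(i-1)\bigr)=\beta_tq^k\,m(S_t).
\end{aligned}$$

By (1) and Lemma 2(b), $\beta_tq^k=g(\alpha_t)\le g(r\eta)=\rho_{k,r}$. □

It remains to split the run at the moment when the threshold is highest.

**Theorem 1.** *For all $k\ge1$ and $r\ge1$, Algorithm 1 is $1/\rho_{k,r}$-competitive.*

*Proof.* Write $\rho=\rho_{k,r}$. Fix $t$ and $O\subseteq\{v_1,\dots,v_t\}$ with $|O|\le k$, and choose $u\in\{0,\dots,t\}$ with $\theta_u$ largest. Each element of $O\setminus A_t$ was rejected, so its gain is below $\theta_u$. Sum Lemma 3(a) over the acceptances up to time $u$ and Lemma 3(b) over the later ones. With Lemma 4, this gives

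$$\begin{aligned}
m(A_t\cup O)&\le k\theta_u+m(A_u)+m(A_t\setminus A_u)\\
&\le k\theta_u+P_u+\rho\bigl(m(S_t)-m(S_u)\bigr)\le\rho\, m(S_t).
\end{aligned}$$

As $\rho\ge1$ and $f(\varnothing)\ge0$, Lemma 1 yields $f(O)\le f(\varnothing)+\rho\,m(S_t)\le\rho f(S_t)$. □

The numerical guarantees of [Yang and Zheng, 2024] follow.

**Corollary 1.** *The ratio $1/\rho_{k,1}$ is at least $1/4$ for all $k$, exceeds $0.2959$ for $k\ge4$, and tends to $0.3178\ldots$ as $k\to\infty$.*

*Proof.* By Lemma 2(b), with $y=k\alpha$,

$$\rho_{k,1}=\min_{y>0}\frac{1+y}{1-(1+y/k)^{-k}}.$$

Since $(1+y/k)^k$ increases to $e^y$, the sequence $\rho_{k,1}$ is non-increasing, with limit $\min_{y>0}(1+y)/(1-e^{-y})$. This minimum is attained where $e^y=y+2$ and equals $y+2=3.14619\ldots$. Taking $y=1$ gives $\rho_{1,1}\le4$, and taking $y=1.1$ gives $\rho_{4,1}<3.379<1/0.2959$. □

The algorithm is unchanged, so it still uses $O(k)$ memory and evaluates one marginal gain per arrival.

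## 6 A Numerical Example

This section is not needed for the proof. It shows why we use the highest threshold rather than the last one. Take $k=4$ and $r=9$, so that $\eta\approx0.2757$ and $\zeta\approx2.927$. Let $f$ be additive, with the three values below. All three elements are accepted.

| $t$ | $m(v_t)$ | $\alpha_t$ | $\beta_t$ | $\theta_t$ |
|---|---|---|---|---|
| 1 | 1 | 0.286 | 1.234 | 0.309 |
| 2 | 0.31 | 0.368 | 0.988 | 0.352 |
| 3 | 0.36 | 0.710 | 0.508 | 0.321 |

Table 1: A run in which the threshold falls (parameters rounded).

Here $\theta_3<\theta_2$, contrary to Lemma 4 of [Yang and Zheng, 2024]. In addition, their proof of Theorem 1 uses $1+\beta_t(1+\alpha_t)^{k-1}\le g(\alpha_t)$ while the solution is filling. For $k=4$ and $r=1$, the left side is about $3.648$ and the right side about $3.378$. Section 5 uses neither claim, so their theorem stands as stated.

## 7 Conclusion

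We derived the competitive ratio of ONLINEADAPTIVE by averaging one exchange inequality over the ranks of the solution. The factor $1+k\alpha$ in $g(\alpha)$ is the cost of swapping. The factor $1/(1-(1+\alpha)^{-k})$ comes from a telescoping sum like the one behind the greedy bound of Nemhauser *et al.* [1978]. The particular formula for $\alpha_t$ plays no role: the guarantee holds for any rule that updates $\alpha_t$ at acceptances and satisfies (1), including rules that depend on the observed gains.
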